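\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}

\title{Algorithms from Equivariant Frames:\\ A Short Proof of Smoothed Orbit Recovery over $SO(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orbit recovery over $SO(3)$ asks us to reconstruct a band-limited function on the sphere when every observation has been rotated at random and corrupted by noise. Liu and Moitra proved that this can be done in quasi-polynomial time if the coefficients of the function are slightly perturbed. Their proof combines real algebraic geometry with a delicate bound on the condition number of a random matrix with dependent rows.

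We give a short and elementary proof of their theorem. From the signal we build square matrices that rotate along with it and whose columns are, apart from one $3\times3$ case, independent. A leave-one-out argument shows that these matrices are well-conditioned. A classical recursion then recovers them, and the signal, from invariants of degree at most eight. The relative error grows by only a constant factor at each of logarithmically many levels. So the proof also improves the running time and sample complexity to polynomial, which answers a question of Liu and Moitra.
\end{abstract}

\section{Introduction}

An instance of \emph{orbit recovery} consists of
\begin{enumerate}
\item[(1)] a compact group acting linearly on a finite-dimensional space, and
\item[(2)] a hidden vector $f$ in that space.
\end{enumerate}
Each sample is $g\cdot f+\zeta$, for a fresh random group element $g$ that we are not told and fresh Gaussian noise $\zeta$ of variance $\sigma^2$. We must output a point near the orbit of $f$. This paper is about the group $SO(3)$ acting on functions on the sphere that are spanned by spherical harmonics of degree at most $N$. That case models cryo-electron tomography, where one merges many noisy three-dimensional images of a molecule in unknown orientations.

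Liu and Moitra \cite{LM} studied it in the smoothed setting, in which the coefficients of $f$ receive independent Gaussian perturbations of size $\delta$. Their main theorem says that $(N/\delta)^{O(\log N)}\poly(\sigma,1/\eps)$ samples and time suffice for accuracy $\eps$. They asked whether a polynomial bound holds. We know of no other proof of their theorem and of no improvement; see \cite{WW} for a recent account of the known algorithms.

\subsection{The Method of Moments and Frequency Marching}

Invariant polynomials of $f$ can be estimated without knowing the rotations. Bandeira et al.\ \cite{BBKPWW} developed this into a general method of moments. For $SO(3)$, the usual way to get back from the invariants to $f$ is \emph{frequency marching}: once the low-degree coefficients are known, the cubic invariants become linear equations for the next degree. A quantitative analysis has to answer three questions.

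\begin{enumerate}
\item[(1)] \textbf{How does the march start?} In \cite{LM}, a large constant number of degrees are found by grid search. The analysis uses generators of the invariant ring and an effective {\L}ojasiewicz inequality.
\item[(2)] \textbf{Why are the linear systems well-conditioned?} Their rows share random variables. To cope with this, \cite{LM} uses asymptotics of Clebsch--Gordan coefficients, a probabilistic construction of a special minor, a new anticoncentration inequality for that minor, and a net argument.
\item[(3)] \textbf{How fast do errors grow?} In \cite{LM} each of $O(\log N)$ levels costs a factor of $\poly(N/\delta)$.
\end{enumerate}

\subsection{Our Techniques}

We march on auxiliary matrices instead of on the coefficients of $f$. For each $l\le N/2$ we define a $(2l+1)\times(2l+1)$ matrix $F_l$, which we call a \emph{frame}. Its columns are quadratic in $f$ and rotate like harmonics of degree $l$.

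The main point is that a frame can be recovered before the coefficients from which it is made. So $F_l$ may use coefficients of degree up to $2l$, and this leaves enough room to give every column its own random variables. With independent columns, question (2) reduces to the fact that a one-dimensional Gaussian has bounded density. We never need the value of a Clebsch--Gordan coefficient.

The other two questions also become easy. For (1), we take the square root of a $3\times3$ Gram matrix. For (3), the frames are square and invertible, so we can measure the error of an estimate $\wt F_l$ by $\wt F_lF_l^{-1}-I$. In this measure the condition number multiplies only the new sampling error at each level, and not the error inherited from earlier levels.

\subsection{Our Results}

\begin{theorem}[informal]
Orbit recovery over $SO(3)$, for a $\delta$-smoothed function of degree at most $N$, can be solved to accuracy $\eps$ with probability $0.9$ using $\poly(N,1/\delta,\sigma,1/\eps)$ samples and time.
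\end{theorem}

The formal statement is Theorem~\ref{thm:main}. It gives the guarantee of the main theorem of \cite{LM} (Theorem~2.6 there) in the same model, by a different algorithm and with a better bound. Beyond linear algebra and elementary probability, the proof needs only Schur's lemma and the rule for decomposing a tensor product of two representations of $SO(3)$.

\subsection{Relations to Bispectrum Inversion and Other Work}

Our recursion is a variant of Kakarala's \cite{Kak} algorithm for inverting the bispectrum of a function on the \emph{group} $SO(3)$ whose matrix Fourier coefficients are invertible. Edidin and Satriano \cite{ES} extended that algorithm to other groups and removed its reflection ambiguity. Kreymer, Balanov and Bendory \cite{KBB} proved consistency of a related estimator for signals on at least $2N+1$ spherical shells. A function on one sphere does not come with such invertible matrices, and our frames supply them. Bendory, Edidin, Katz and Kreymer \cite{BEKK} showed that cubic invariants determine a generic real signal on three shells. They prove that certain linear systems have full rank by treating the variables in different rows as independent, but they do not bound condition numbers.

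Two of our ingredients appear in \cite{LM}: a recursion of logarithmic depth, and anticoncentration for Clebsch--Gordan products in disjoint variables. There, such products give about $l/4$ auxiliary rows for a system with $2l+1$ unknowns. The leave-one-out distance is a standard tool in smoothed analysis \cite{BCMV}. Clebsch--Gordan products are a familiar source of equivariant features \cite{KLT}. For finite groups, Blum-Smith and Derksen \cite{BD} showed that low-degree polynomials spanning the regular representation lead to low-degree generators for the field of invariants, which is close in spirit to our approach. What we add is the choice of frames and the relative error analysis.

\subsection{Paper Organization}

Section~\ref{sec:prelim} states the model and the theorem. Section~\ref{sec:inv} defines the frames and the invariants that we measure. Section~\ref{sec:alg} gives the algorithm and derives the theorem from two lemmas, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:shells} extends the result to multiple shells, and Section~\ref{sec:discussion} discusses its limits.

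\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector or the operator norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $A^{-\top}$ for $(A^{-1})^\top$. Both norms are multiplicative under the Kronecker product $\otimes$. Running times count operations on real numbers.

\subsection{Spherical Harmonics}

The spherical harmonics of degree $l$ form an irreducible representation of $SO(3)$ of dimension $2l+1$. We use the standard orthonormal basis of real-valued harmonics. In this basis a rotation $R$ acts by a real orthogonal matrix $D_l(R)$, with $D_0(R)=1$ and $D_1(R)=R$.

\begin{fact}[Clebsch--Gordan rule]\label{fact:cg}
If $|a-b|\le l\le a+b$, there is a real matrix $C=C^l_{a,b}$, computable in time $\poly(a,b)$, such that
\[
CC^\top=I_{2l+1}\qquad\text{and}\qquad C\,\bigl(D_a(R)\otimes D_b(R)\bigr)=D_l(R)\,C\quad\text{for all }R\in SO(3).
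\]
\end{fact}

The textbook form of this rule is $D_a\otimes D_b\cong\bigoplus_{l=|a-b|}^{a+b}D_l$ over $\C$; see e.g.\ \cite{Hall}. It says that the second equation has a nonzero solution, and since the equation is real it has a nonzero real solution. By Schur's lemma $CC^\top$ is then a positive scalar, which we normalize to one. To compute $C$, differentiate the equation at $R=I$ about the three coordinate axes and solve the resulting linear system.

\subsection{Problem Formulation}

Let $f:S^2\to\C$ have degree at most $N$. In the model of \cite{LM}, both the smoothing and the noise add independent Gaussians to the real and imaginary parts of the coefficients of $f$ in the complex harmonics $Y_{lm}$. Such a Gaussian vector is unitarily invariant, so the model is the same in our basis.

Write the degree-$l$ coefficients of $f$ as $u_l+iv_l$ with $u_l,v_l\in\R^{2l+1}$, and let $X_l=[\,u_l\ \ v_l\,]$. From now on we identify $f$ with the real vector $(X_0,\dots,X_N)\in\R^n$, where $n=2(N+1)^2$. Its Euclidean norm is the $L^2$ norm of the function, and the rotated signal $R(f)$ has blocks $D_l(R)X_l$.

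\begin{definition}
The signal is \emph{$\delta$-smoothed} if $f\sim\mathcal N(f',\delta^2I_n)$ for an arbitrary fixed $f'$. A \emph{sample} is
\[
y=R(f)+\zeta,
\]
where $R\in SO(3)$ is uniform and $\zeta\sim\mathcal N(0,\sigma^2I_n)$, all independently. The error of an estimate $\wt f$ is
\[
d_{SO(3)}(f,\wt f)=\min_{R\in SO(3)}\norm{R(f)-\wt f}^2 .
\]
\end{definition}

As in \cite{LM}, the algorithm is given the parameters and $\sigma\ge1$. There is no loss in assuming $\delta,\eps\le1$, and the case $N=0$ is solved by averaging the samples.

\begin{theorem}\label{thm:main}
Let $N\ge1$, $\sigma\ge1$ and $\delta,\eps,\beta\in(0,1]$. Let $f$ be $\delta$-smoothed of degree at most $N$. Algorithm~\ref{alg:main} uses
\[
Q=\poly(N,1/\delta,1/\beta)\cdot\sigma^{16}/\eps
\]
samples and $Q\cdot\poly(N)$ time, and outputs a function $\wt f$ of degree at most $N$. With probability at least $1-\beta$ the following holds: if $\norm f\le1$, then $d_{SO(3)}(f,\wt f)\le\eps$.
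\end{theorem}

\begin{remark}
The probability is over the smoothing, the samples and the algorithm. The theorem of \cite{LM} follows by taking $\beta=0.1$. The hypothesis $\norm f\le1$ is the normalization used there. If one prefers to assume $\norm{f'}\le1$, then $\norm f\le B:=1+\delta\sqrt{20n}$ with probability $0.95$ by Markov's inequality. One can then apply the theorem to $f/B$ with $\beta=0.05$ and accuracy $\eps/B^2$, adding noise to restore the level $\sigma$. The bounds stay polynomial.
\end{remark}

\section{Invariant Polynomials}\label{sec:inv}

Say that a matrix $A(f)$ with polynomial entries has \emph{type $l$} if $A(R(f))=D_l(R)A(f)$ for all $R$ and $f$. For example, $X_l$ has type $l$. If $A$ and $A'$ both have type $l$, then $A^\top A'$ is invariant under rotations, because $D_l(R)$ is orthogonal. All of our invariants arise in this way.

\subsection{Explicit Formulas}

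\begin{definition}[Frames]
Let $L=\max(1,\lfloor N/2\rfloor)$. Set $F_0=1$ and $F_1=[\,u_1\ \ v_1\ \ u_1\times v_1\,]$. For $2\le l\le L$, let $F_l$ be the square matrix with columns
\[
C^l_{a,a'}\,(u_a\otimes v_{a'}),\qquad a=0,1,\dots,2l,\qquad\text{where}\quad
a'=\begin{cases}l-a&\text{if }a\le l,\\ a&\text{if }a>l.\end{cases}
\]
\end{definition}

In both cases $|a-a'|\le l\le a+a'$ and $a,a'\le 2l\le N$, so the columns are defined. Each $F_l$ has type $l$; for $l=1$ this is the identity $Ru\times Rv=R(u\times v)$. Since $a\mapsto a'$ is a permutation, \emph{different columns of $F_l$ involve disjoint sets of variables} when $l\ge2$.

The frames stop at degree $L$, but their products reach every degree. For $0\le l\le N$ write $l=2k+r$ with $r\in\{0,1\}$, so that $k,r\le L$. Define
\begin{equation}\label{eq:P}
P_l=F_k\otimes F_k\otimes F_r,\qquad C_l=C^{l}_{2k,r}\,\bigl(C^{2k}_{k,k}\otimes I_{2r+1}\bigr).
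\end{equation}
By Fact~\ref{fact:cg}, $C_lC_l^\top=I$ and $C_lP_l$ has type $l$. Hence the entries of the matrices
\begin{equation}\label{eq:inv}
\Gamma=F_1^\top F_1,\qquad
S_l=P_l^\top C_l^\top F_l\quad(2\le l\le L),\qquad
T_l=P_l^\top C_l^\top X_l\quad(0\le l\le N)
\end{equation}
are invariant polynomials of degree at most eight. Let $\Inv(f)$ be the vector of all these entries. There are at most $2N+1$ matrices in \eqref{eq:inv}, and $\Inv$ can be evaluated in time $\poly(N)$.

\subsection{Estimating the Invariants}

To remove the bias caused by the noise, we add an equal amount of imaginary noise. This is a randomized form of the usual Hermite correction \cite{BBKPWW,SX}. Extend the polynomial map $\Inv$ from $\R^n$ to $\C^n$ by the same formulas, with no conjugation. Given samples $y_1,\dots,y_Q$, draw independent $z_j\sim\mathcal N(0,\sigma^2I_n)$ and set
\begin{equation}\label{eq:est}
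\wt\Inv=\frac1Q\sum_{j=1}^Q\operatorname{Re}\,\Inv(y_j+iz_j).
\end{equation}
We call its blocks $\wt\Gamma,\wt S_l,\wt T_l$. Note that $\wt\Gamma$ is symmetric.

\begin{lemma}\label{lem:est}
For every fixed $f$ with $\norm f\le1$, we have $\E\norm{\wt\Inv-\Inv(f)}^2=O(\sigma^{16}N^{17}/Q)$.
\end{lemma}

\begin{proof}
Write $y+iz=R(f)+\xi$ with $\xi=\zeta+iz$. The law of $\xi$ is unchanged under multiplication by $e^{i\theta}$, so every homogeneous polynomial in $\xi$ of positive degree has mean zero. Expanding in $\xi$ gives
\[
\E\bigl[\Inv(R(f)+\xi)\mid R\bigr]=\Inv(R(f))=\Inv(f).
\]
Thus \eqref{eq:est} is an average of $Q$ independent unbiased estimates.

At any point $w\in\C^n$, each of the matrices $F_l$ and $X_l$ has Frobenius norm at most $(1+\norm w)^2$, because $\norm{C^l_{a,b}}=1$ and $\norm{u\times v}\le\norm u\norm v$. So each matrix in \eqref{eq:inv} has Frobenius norm at most $(1+\norm w)^8$. The second moment of one estimate is therefore at most
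\[
(2N+1)\,\E(2+\norm\xi)^{16}=O\bigl(N(\sigma^2n)^8\bigr)=O(\sigma^{16}N^{17}).\qedhere
\]
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{Algorithm Overview}

Suppose that the frames are invertible. Then $\det F_1=\norm{u_1\times v_1}^2>0$, so the polar decomposition of $F_1$ reads
\begin{equation}\label{eq:polar}
F_1=R_0\,\Gamma^{1/2}\qquad\text{with }R_0\in SO(3).
\end{equation}
Thus $\Gamma^{1/2}$ is the first frame of the rotated signal $R_0^{-1}(f)$, and this is the point of the orbit that we aim for. Since $C_lC_l^\top=I$, the definitions \eqref{eq:inv} give
\[
F_l=C_lP_l^{-\top}S_l\qquad\text{and}\qquad X_l=C_lP_l^{-\top}T_l .
\]
For $l\ge2$ the matrix $P_l$ involves only frames of index less than $l$. So the first identity yields the frames one at a time, and the second then yields the signal.

\subsection{Formal Algorithm Description}

Below, $\wt P_l$ stands for $\wt F_k\otimes\wt F_k\otimes\wt F_r$, where $l=2k+r$ as in \eqref{eq:P}. If $\wt\Gamma$ is not positive definite or some $\wt P_l$ is singular, the algorithm outputs zero.

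\begin{algorithm}[H]
\caption{\textsc{Frame Marching}}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $N$, $\sigma$ and samples $y_1,\dots,y_Q$
\State Compute $\wt\Gamma,\wt S_l,\wt T_l$ by \eqref{eq:est}
\State Set $\wt F_0=1$ and $\wt F_1=\wt\Gamma^{1/2}$
\For{$l=2,\dots,L$}
\State Set $\wt F_l=C_l\wt P_l^{-\top}\wt S_l$
\EndFor
\State \textbf{Output:} $\wt f=(\wt X_0,\dots,\wt X_N)$, where $\wt X_l=C_l\wt P_l^{-\top}\wt T_l$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:main}}

Call $f$ \emph{$K$-conditioned} if $F_0,\dots,F_L$ are invertible and $\norm{F_l^{-1}}\le K$ for all of them. In particular $K\ge1$. The first lemma is the only place where the smoothing is used.

\begin{lemma}\label{lem:cond}
Let $f$ be $\delta$-smoothed and let $K=16(2N+1)^5/(\delta\beta)^2$. The probability that $\norm f\le1$ and $f$ is not $K$-conditioned is at most $\beta/2$.
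\end{lemma}

The second lemma is deterministic.

\begin{lemma}\label{lem:stable}
Let $f$ be $K$-conditioned with $\norm f\le1$. Suppose that $\norm{\wt\Inv-\Inv(f)}\le\eta/K^4$, where $\eta\le1/(10N^3)$. Then the output of Algorithm~\ref{alg:main} satisfies $d_{SO(3)}(f,\wt f)\le72N^7\eta^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K$ from Lemma~\ref{lem:cond} and let $\eta=\sqrt\eps/(10N^4)$. By Lemma~\ref{lem:est} and Markov's inequality, we can choose
\[
Q=O\!\left(\frac{\sigma^{16}N^{17}K^8}{\beta\eta^2}\right)=\poly(N,1/\delta,1/\beta)\cdot\frac{\sigma^{16}}{\eps}
\]
so that, for every $f$ with $\norm f\le1$, the bound $\norm{\wt\Inv-\Inv(f)}\le\eta/K^4$ fails with probability at most $\beta/2$. Hence, outside an event of probability $\beta$, the hypotheses of Lemma~\ref{lem:stable} hold whenever $\norm f\le1$. The error is then at most $72N^7\eta^2\le\eps$. The running time is that of $Q$ evaluations of $\Inv$, followed by linear algebra on matrices of size $\poly(N)$.
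\end{proof}

\section{Analysis of \textsc{Frame Marching}}\label{sec:analysis}

\subsection{Bounding the Smallest Singular Value}

\begin{claim}\label{claim:bilinear}
Let $u,v$ be independent Gaussian vectors of dimensions at most $d$, with arbitrary means and covariance $\delta^2I$. Let $M$ be a fixed real matrix with $\norm M_F\ge1$. Then for every $t>0$,
\[
\Pr\bigl[\,|u^\top Mv|\le\delta^2t^2/\sqrt d\,\bigr]\le2t .
\]
\end{claim}

\begin{proof}
A real Gaussian with standard deviation at least $s$ has density at most $1/(2s)$, so it lies in $[-st,st]$ with probability at most $t$. We use this twice. Some row of $M$ has norm at least $1/\sqrt d$, so $\norm{Mv}>\delta t/\sqrt d$ except with probability $t$. Given such a $v$, the variable $u^\top Mv$ is Gaussian with standard deviation $\delta\norm{Mv}>\delta^2t/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Let $d=2N+1$, $t=\beta/(4d^2)$ and $\rho=\delta^2t^2/\sqrt d$, so that $K=\sqrt d/\rho\ge 1$. Call a column of a frame \emph{bad} if its distance from the span of the other columns is at most $\rho$. If $F_l$ has no bad column then it is invertible, and the norms of the rows of $F_l^{-1}$ are the reciprocals of these distances. In that case $\norm{F_l^{-1}}\le\sqrt d/\rho=K$.

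Consider column $a$ of $F_l$, where $2\le l\le L$. Condition on all variables except $u_a$ and $v_{a'}$. This fixes the other $2l$ columns, so we can fix a unit vector $h\in\R^{2l+1}$ orthogonal to them. The distance in question is at least
\[
\bigl|h^\top C^l_{a,a'}(u_a\otimes v_{a'})\bigr|=|u_a^\top Mv_{a'}|,
\]
where $M$ is the vector $(C^l_{a,a'})^\top h$ arranged as a matrix. The rows of $C^l_{a,a'}$ are orthonormal, so $\norm M_F=1$. By Claim~\ref{claim:bilinear} the column is bad with probability at most $2t$.

For $F_1$, apply Claim~\ref{claim:bilinear} to the first coordinate of $u_1\times v_1$. Except with probability $2t$, we get $s:=\norm{u_1\times v_1}>\rho$. The three distances are then $s/\norm{v_1}$, $s/\norm{u_1}$ and $s$, so no column is bad if $\norm f\le1$.

The frames have $(L+1)^2\le d^2$ columns in all. A union bound gives failure probability at most $2td^2=\beta/2$.
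\end{proof}

\subsection{Completing the Analysis of \textsc{Frame Marching}}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Rotating $f$ changes neither the hypotheses nor the conclusion. So by \eqref{eq:polar} we may assume that $F_1=\Gamma^{1/2}$. Let $Z_l=\wt F_lF_l^{-1}$. We will show by induction that $\wt F_l$ is defined and
\begin{equation}\label{eq:induct}
\norm{Z_l-I}\le l^3\eta\qquad(0\le l\le L).
\end{equation}
The right side is at most $0.1$, so \eqref{eq:induct} implies that $\wt F_l$ is invertible.

\medskip\noindent\emph{The first two frames.}
Clearly $Z_0=1$. Since $F_1\succeq I/K$ and $\norm{\wt\Gamma-\Gamma}\le\eta/K^4<1/K^2$, the matrix $\wt\Gamma$ is positive definite. The symmetric matrix $E=\wt F_1-F_1$ satisfies $\wt\Gamma-\Gamma=\wt F_1E+EF_1$. Let $w$ be a unit eigenvector of $E$ with eigenvalue $\pm\norm E$. Then
\[
\eta/K^4\ \ge\ |w^\top(\wt\Gamma-\Gamma)w|\ =\ \norm E\cdot w^\top(\wt F_1+F_1)w\ \ge\ \norm E/K .
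\]
Hence $\norm{Z_1-I}\le K\norm E\le\eta$.

\medskip\noindent\emph{One step of the recursion.}
Let $l=2k+r$, and suppose that $\norm{Z_k-I}$ and $\norm{Z_r-I}$ are at most $\alpha\le0.1$. We have $\wt P_l=(Z_k\otimes Z_k\otimes Z_r)P_l$, and so
\[
\wt P_l^{-\top}=WP_l^{-\top},\qquad\text{where}\quad W=Z_k^{-\top}\otimes Z_k^{-\top}\otimes Z_r^{-\top}.
\]
Each factor of $W$ is within $\alpha/(1-\alpha)$ of the identity. Thus $\norm{W-I}\le(1-\alpha)^{-3}-1\le4\alpha$ and $\norm W\le2$.

Let $Y$ be either $F_l$ or $X_l$. By \eqref{eq:inv}, the algorithm estimates it by $\wt Y=C_l\wt P_l^{-\top}(P_l^\top C_l^\top Y+\Delta)$, where $\Delta$ is the error in $\wt S_l$ or $\wt T_l$. The factor $P_l^\top$ cancels, and $C_lC_l^\top=I$, so
\begin{equation}\label{eq:step}
\wt Y-Y=AY+B,\qquad\text{where}\quad A=C_l(W-I)C_l^\top,\quad B=C_lWP_l^{-\top}\Delta .
\end{equation}
Since $\norm{C_l}=1$, $\norm{P_l^{-1}}\le K^3$ and $\norm\Delta_F\le\eta/K^4$, we have $\norm A\le4\alpha$ and $\norm B_F\le2\eta/K$.

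\medskip\noindent\emph{The remaining frames.}
Let $2\le l\le L$, so that $r\le1\le k<l$. By induction we may use \eqref{eq:step} with $Y=F_l$ and $\alpha=k^3\eta$. Multiplying on the right by $F_l^{-1}$ gives
\[
\norm{Z_l-I}=\norm{A+BF_l^{-1}}\le4k^3\eta+2\eta\le(2k)^3\eta\le l^3\eta .
\]
This proves \eqref{eq:induct}.

\medskip\noindent\emph{The signal.}
For $0\le l\le N$, use \eqref{eq:step} with $Y=X_l$ and $\alpha=N^3\eta$. Since $\norm{X_l}_F\le1$, we get $\norm{\wt X_l-X_l}_F\le4N^3\eta+2\eta\le6N^3\eta$. Summing the squares gives $\norm{\wt f-f}^2\le36(N+1)N^6\eta^2\le72N^7\eta^2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Multiple Shells}\label{sec:shells}

Now let the signal be a tuple $(f^{(1)},\dots,f^{(J)})$ of functions of degree at most $N$. Each sample applies one common rotation to all of them and adds independent noise to each. The error is the sum of the squared errors, minimized over a common rotation. A quasi-polynomial bound for this problem is proved in \cite[Theorem~6.1]{LM}, with an extra step that aligns the shells. We need no such step, because the frames of one shell serve for all of them.

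\begin{theorem}
Suppose that $f^{(1)}$ is $\delta$-smoothed; the other shells may be arbitrary. Then Theorem~\ref{thm:main} holds for $J$ shells, with the normalization $\max_j\norm{f^{(j)}}\le1$, with $O(J^2Q)$ samples, and with running time $Q\cdot\poly(N,J)$.
\end{theorem}

\begin{proof}
Build the frames from $f^{(1)}$. In the definition of $T_l$, let $X_l$ be the $(2l+1)\times2J$ matrix of degree-$l$ coefficients of all the shells. It still has type $l$, and Lemma~\ref{lem:cond} is unchanged. Each column of $T_l$ involves at most two shells, so the bound in Lemma~\ref{lem:est} grows by a factor of $O(J)$. In the proof of Lemma~\ref{lem:stable} only the last paragraph changes. There $\norm{X_l}_F\le\sqrt J$, so the final bound is multiplied by $J$. It remains to replace $\eta$ by $\eta/\sqrt J$.
\end{proof}

\section{Further Discussion}\label{sec:discussion}

Our invariants have degree up to eight, which is the source of the factor $\sigma^{16}$. The main theorem of \cite{LM} leaves the exponent of $\sigma$ unspecified, since its first phase measures a full set of generators of an invariant ring. We have not tried to optimize any exponent. It would be interesting to reach the rate $\sigma^6$, which corresponds to cubic invariants, while keeping the dependence on $N$ and $1/\delta$ polynomial.

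The marching phase of \cite{LM} uses only cubic invariants. For that reason their analysis also yields a second result, on decomposing the third-order tensor $\int R(f)^{\otimes3}\,dR$ \cite[Theorem~8.1]{LM}. Our argument uses higher moments of the samples and does not reprove that result. We also do not treat their extension to heterogeneous mixtures.

\end{document}
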